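# Minimax Evaluation of Dynamic Dosing Regimes from Fixed-Dose Data under a Quantile Regression Model of Recurrent Event Risk

Claude

*Autonomous unpublished manuscript*

*Abstract:* Patients with a chronic disease often have their dose changed in response to recurrent events, whereas many studies keep each patient at one dose. We determine how well such a study can predict the outcome of dose changes when individual risk follows the quantile regression model of Ma, Peng, Huang and Fu. We assume conditionally Poisson events, with a log intensity that is linear in the current dose and has bounded, time-constant latent coefficients. Recovering the latent risk distribution is severely ill-posed. Nevertheless, the laws of the event counts under all history-dependent regimes can be estimated simultaneously, in total variation, at a nearly parametric rate. For a scalar dose, $n$ subjects and $J\le n$ visits, fixed doses drawn from the arcsine law give the rate $\{(J+\log n)/n\}^{1/2}$. No adaptive trial attains a better rate, even if it may switch doses at every visit. If the study has only a fixed number $K\ge2$ of dose levels and $2\le J\le n^{1/2}$, the minimax rate over bi-Lipschitz quantile functions is $(\log\log n/\log n)^K$.

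## 1. Introduction

The event history of a patient is often the best available evidence about that patient's risk, and treatment is adjusted accordingly. An insulin dose, for example, may be lowered after repeated hypoglycemia. Multiplicative intensity models (Andersen and Gill, 1982; Wang, Qin and Chiang, 2001) describe such histories with a covariate effect shared by all subjects. Ma, Peng, Huang and Fu (2018, 2021) let the effect differ between frail and robust subjects by placing a linear quantile regression model on the logarithm of a latent individual risk. Their motivation was individualized treatment, and their diabetes analysis ends by advising caution with one drug in patients whose history suggests high risk.

Advice of this kind is a dynamic treatment regime (Robins, 1986; Murphy, 2003). In this work we ask how accurately its consequences can be learned from the data for which the model was designed, in which no subject's covariates ever change.

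There are two reasons to expect a poor answer. First, standard methods for dynamic regimes need some subjects to have followed the regime of interest, which is why sequentially randomized trials are run (Murphy, 2005). Second, the model-based alternative passes through the latent risk distribution. Even without covariates, estimating that distribution is a Poisson demixing problem, with logarithmic rates under finite smoothness (Loh and Zhang, 1996; Hengartner, 1997; Roueff and Rydén, 2005; see Fathallah, 2026, for growing exposure). Ma et al. obtain root-$n$ convergence of their coefficients by assuming that a certain derivative operator is continuously invertible. We make no such assumption.

We show that both obstacles can be avoided, provided that the latent coefficients are bounded and continue to govern a subject's intensity after a dose change. The starting point is that a product of one subject's risks at $k$ different doses equals the $k$th power of the same subject's risk at the average dose. The mean of that power is a factorial moment of an observed count. This leads to three conclusions.

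1. The law of the counts under any regime is an explicit and stable linear function of the fixed-dose moment curves. The stability constants depend on neither the regime nor the number of visits (Theorem 1).
2. For a scalar dose with arcsine allocation, all these laws can be estimated at once with total variation error of order $\{(J+\log n)/n\}^{1/2}$, where $J\le n$ is the number of visits. This rate is minimax over all estimators and all adaptive trial designs. We also obtain the exact rate for any fixed number of covariates (Theorems 2 and 3).
3. With a fixed number $K\ge2$ of arms, bi-Lipschitz quantile functions and $2\le J\le n^{1/2}$, the minimax rate is $(\log\log n/\log n)^K$. The lower bound already holds for a single crossover between two of the doses studied (Theorem 4).

The closest earlier results are of three kinds. In random coefficient models, identification from regressors with bounded support is classical (Beran and Millar, 1994), but rates for the coefficient density are logarithmic under finite smoothness (Gaillac and Gautier, 2022). What is new here is therefore the stability and the exact rates, and not identification itself. In Poisson empirical Bayes, nearly parametric rates are known for predicting the same intensity that generated the data (Polyanskiy and Wu, 2021). Our targets involve a subject's intensities at doses never received. For latent bandits, Kwon et al. (2022) control the values of all history-dependent policies through moments of the latent parameters, and we follow that general idea. Their moments are measured by switching actions within an episode, and their short-horizon comparison bound is exponential in the horizon.

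Section 2 sets out the model. Section 3 presents the estimator, the optimality results and an inference procedure. Section 4 discusses limitations, and the proofs are in the Appendices.

## 2. The Model

Let $\mathcal X=[-1,1]^d$, with $d\ge1$ fixed. We call $x\in\mathcal X$ a dose, although some coordinates may be baseline covariates that a regime leaves unchanged. Subjects are independent. Each has a latent vector $\theta=(A,B)\in\mathbb R\times\mathbb R^d$ with law $G$. Given $\theta$ and the past, a subject receiving dose $x(t)$ has events with intensity

$$
\lambda_0(t)\,\gamma\{x(t)\},\qquad \gamma(x)=\exp(A+x^\top B),\qquad 0\le t\le\nu^*. \tag{2.1}
$$

The baseline $\lambda_0$ is unknown and integrates to one over $[0,\nu^*]$.

Fix $R\ge5$, and put $\Gamma=e^R$ and $\Theta=\{(a,b):|a|+\|b\|_1\le R\}$. Let $\mathcal G$ be the set of all probability laws on $\Theta$. The quantile regression class $\mathcal B\subset\mathcal G$ consists of the laws of $\beta(U)$, where $U$ is uniform on $[0,1]$ and $\beta=(a,b):[0,1]\to\Theta$ satisfies

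$$
R^{-1}\le\frac{a(\tau')-a(\tau)+x^\top\{b(\tau')-b(\tau)\}}{\tau'-\tau}\le R
\qquad(\tau<\tau',\ x\in\mathcal X). \tag{2.2}
$$

We identify $\beta$ with the law of $\beta(U)$. The $\tau$th quantile of $\gamma(x)$ is then $\exp\{a(\tau)+x^\top b(\tau)\}$, so for constant doses we recover the model of Ma et al. Condition (2.2) says that the density of $\log\gamma(x)$ is bounded above and below on an interval of support. What (2.1) adds to their model is that a subject keeps the same $\theta$ when the dose changes, with no carry-over.

Doses may be revised at visits $0=t_0<\dots<t_J=\nu^*$. Let $Y_j$ be the number of events in $(t_{j-1},t_j]$, and let $w_j$ be the integral of $\lambda_0$ over that period. The vector $w$ ranges over the probability simplex $\mathcal W$. A *regime* $\pi$ assigns the dose $x_j=\pi_j(y_1,\dots,y_{j-1})\in\mathcal X$ in period $j$. The maps $\pi_j$ are arbitrary. Under $\pi$, the vector $Y=(Y_1,\dots,Y_J)$ has law

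$$
p^\pi_{G,w}(y)=\int\prod_{j=1}^J\frac{\{w_j\gamma(x_j)\}^{y_j}}{y_j!}\,e^{-w_j\gamma(x_j)}\,dG(\theta). \tag{2.3}
$$

An estimator is a collection $\hat p=\{\hat p^\pi\}$, and its loss is

$$
\operatorname{Err}(\hat p)=\sup_\pi\operatorname{TV}(\hat p^\pi,p^\pi_{G,w}),\qquad
\operatorname{TV}(p,p')=\tfrac12\sum_y|p(y)-p'(y)|.
$$

Randomized regimes are mixtures of these regimes, so the same loss controls them.

In a *fixed-dose study*, subject $i$ receives one dose $X_i$ and is followed until the earlier of $\nu^*$ and a censoring time. The $n$ observations are independent and identically distributed. Let $\Delta_i$ indicate complete follow-up and, when $\Delta_i=1$, let $m_i=\sum_jY_{ij}$. Define the measure $\xi(\cdot)=\Pr(X\in\cdot,\ \Delta=1)$.

For comparison, an *adaptive trial* follows $n$ subjects without censoring. It may choose each subject's dose in each period using external randomization and everything observed so far on all subjects.

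## 3. Estimation and Inference

### 3.1 A moment representation

Define the moment curves

$$
M_k^G(x)=\int\gamma(x)^k\,dG,\qquad k=0,1,\dots.
$$

At a fixed dose $x$, the total count $m$ satisfies $E\{(m)_k\}=M^G_k(x)$, where $(m)_k=m(m-1)\cdots(m-k+1)$. These curves are thus ordinary regression functions.

For a multi-index $z$, write $|z|=\sum_jz_j$, $z!=\prod_jz_j!$ and $w^z=\prod_jw_j^{z_j}$. Inequalities between multi-indices are coordinatewise, and $\binom zy=\prod_j\binom{z_j}{y_j}$. The symbol $\|\cdot\|$ denotes the supremum norm. By (2.1),

$$
\prod_{j=1}^J\gamma(x_j)^{z_j}=\gamma(\bar x_z)^{|z|},\qquad
\bar x_z=\frac1{|z|}\sum_{j=1}^Jz_jx_j, \tag{3.1}
$$

with $\bar x_0=x_1$. Since $\mathcal X$ is convex, $\bar x_z\in\mathcal X$. No extrapolation beyond the dose range is ever needed.

**Theorem 1.** *For $G\in\mathcal G$, $w\in\mathcal W$ and every regime $\pi$, with $x_j=\pi_j(y_1,\dots,y_{j-1})$,*

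$$
p^\pi_{G,w}(y)=\sum_{z\ge y}(-1)^{|z|-|y|}\frac{w^z}{y!\,(z-y)!}\,M^G_{|z|}(\bar x_z). \tag{3.2}
$$

*Moreover, for $G'\in\mathcal G$ and $w'\in\mathcal W$,*

$$
\sup_\pi\operatorname{TV}(p^\pi_{G,w},p^\pi_{G',w'})\le
\frac12\sum_{k\ge1}\frac{2^k}{k!}\|M_k^G-M_k^{G'}\|+\Gamma\|w-w'\|_1. \tag{3.3}
$$

As an illustration, take two periods with $w_1=w_2=1/2$. Start at dose $x$ and move to $x'$ if an event occurs in the first period. Compared with staying at $x$, the expected number of events prevented is

$$
\tfrac12E\big[\{\gamma(x)-\gamma(x')\}\{1-e^{-\gamma(x)/2}\}\big]
=\sum_{k\ge1}\frac{(-1)^{k+1}}{2^{k+1}k!}
\Big\{M^G_{k+1}(x)-M^G_{k+1}\Big(\frac{kx+x'}{k+1}\Big)\Big\}.
$$

The left side depends on the joint distribution of frailty and dose response. The right side involves only fixed-dose quantities.

### 3.2 Estimation algorithm

Put

$$
L=\lceil\log n/\log\log n\rceil,\qquad \ell_k=\min\{4kL,\lceil\log n\rceil\}.
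$$

Let $\mathcal P_\ell$ be the polynomials on $\mathcal X$ of degree at most $\ell$ in each coordinate. Let $\mathcal M$ be the assumed class, either $\mathcal B$ or $\mathcal G$.

*Step 1.* Set $\hat w_j=\sum_i\Delta_iY_{ij}/\sum_i\Delta_im_i$. If the denominator is zero, set $\hat w_j=1/J$.

*Step 2.* For each $k\ge1$, let $\hat M_k\in\mathcal P_{\ell_k}$ be the least squares fit of $(m_i)_k$ on $X_i$ among subjects with $\Delta_i=1$. If the fit is not unique, set $\hat M_k=0$. Only finitely many fits are nonzero.

*Step 3.* Choose $\hat G\in\mathcal M$ to minimize, within $1/n$,

$$
S_n(G')=\sum_{k\ge1}\frac{2^k}{k!}\|\hat M_k-M_k^{G'}\|.
$$

*Step 4.* For every regime, report $\hat p^\pi=p^\pi_{\hat G,\hat w}$.

For a study with a fixed number $K$ of arms we use the *$K$-arm version* of this algorithm. There $\hat M_k$ is the average of $(m_i)_k$ over the completers in each arm, or zero if there are none, and the norm in Step 3 is the maximum over the arms.

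### 3.3 Large sample properties

Let $\omega$ be the arcsine law on $[-1,1]$, that is, the law of the cosine of a uniform angle. Let $T_k$ be the $k$th Chebyshev polynomial, and let $\omega_K$ be the uniform law on the zeros of $T_K$. We use C1 together with one of C2–C4, in which $c_0>0$ is fixed.

**C1.** $X$ is independent of $\theta$. Given $X$, the censoring time is independent of the pair formed by $\theta$ and the event process.

**C2.** Either $\xi\ge c_0\omega^{\otimes d}$, or $\xi\ge c_0\omega_K^{\otimes d}$ for some $K>\lceil\log n\rceil$.

**C3.** $\xi$ is at least $c_0$ times the uniform law on $\mathcal X$.

**C4.** $d=1$, and $X$ takes only $K\ge2$ fixed values $x^{(1)}<\dots<x^{(K)}$, each of $\xi$-mass at least $c_0$.

Condition C2 describes a designed dose-ranging study, C3 a continuous exposure with density bounded below, and C4 a conventional parallel-arm trial. The estimator does not use knowledge of $\xi$.

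Throughout, $c$ and $C$ are positive constants depending only on $R$, $d$, $c_0$ and, under C4, the arms. The bounds hold for all $n$ above a threshold that depends on the same quantities. In particular, they are uniform in $J$. Define

$$
r_n=\min\Big\{1,\Big(\frac{J+L^d\log L}{n}\Big)^{1/2}\Big\}.
$$

For $d=1$, note that $L\log L\sim\log n$.

**Theorem 2.** *Let $\mathcal M=\mathcal B$ or $\mathcal G$. Under C1 and C2, the estimator of Section 3.2 satisfies*

$$
\sup_{G\in\mathcal M,\ w\in\mathcal W}E\operatorname{Err}(\hat p)\le Cr_n.
$$

*Under C1 and C3, the same holds with $L^{2d}$ in place of $L^d$. If $w$ is known and used in Step 4, the term $J$ can be deleted.*

**Theorem 3.** *For every adaptive trial and every estimator $\hat p$ based on it,*

$$
\sup_{G\in\mathcal B,\ w\in\mathcal W}E\operatorname{Err}(\hat p)\ge cr_n.
$$

Thus $r_n$ is the minimax rate over designs and estimators, in both $\mathcal B$ and $\mathcal G$, and it is attained without changing any subject's dose. For a scalar dose, $\lceil\log n\rceil+1$ arms suffice. The next theorem gives the exact cost of keeping the number of arms fixed.

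**Theorem 4.** *Under C1 and C4, if $2\le J\le n^{1/2}$, then*

$$
c\Big(\frac{\log\log n}{\log n}\Big)^K\le
\inf_{\hat p}\sup_{G\in\mathcal B,\ w\in\mathcal W}E\operatorname{Err}(\hat p)
\le C\Big(\frac{\log\log n}{\log n}\Big)^K.
$$

*The $K$-arm algorithm with $\mathcal M=\mathcal B$ attains the upper bound. The lower bound holds even when $w$ is known, with $w_1=1/2$, and the only regime considered gives $x^{(1)}$ in the first period and $x^{(2)}$ afterwards. In the larger class $\mathcal G$, the law of $Y$ under this regime is not identified.*

These results also show what the quantile structure contributes. With a rich dose design it does not change the minimax rate. With finitely many arms it restores identification, and each further arm improves the rate by one factor of $\log\log n/\log n$.

Because the loss is uniform over regimes, the fitted model can be used to choose one.

**Corollary 1.** *Let $V(\pi)$ be the mean under $\pi$ of a utility in $[0,1]$ that depends on the doses and counts. Let $\hat\pi$ maximize the fitted mean within $1/n$. Under C1 and C2, for $G\in\mathcal M$,*

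$$
E\Big\{\sup_\pi V(\pi)-V(\hat\pi)\Big\}\le Cr_n.
$$

### 3.4 Wald inference for titration regimes

The logarithmic factor disappears for a single regime with a continuously distributed starting dose. Consider $x_j=Z+o_j(y_1,\dots,y_{j-1})$, where $Z$ is drawn independently from a known bounded density $g$. The offsets $o_j$ are arbitrary, subject to all doses remaining in $\mathcal X$. Let $V$ be the mean of a bounded outcome $F(Y)$ under this regime.

Suppose that $\xi$ has a known density $f_\xi$, as in a randomized study without dropout. Put $\bar o_{y,z}=|z|^{-1}\sum_jz_jo_j(y_1,\dots,y_{j-1})$, with $\bar o_{0,0}=o_1$, and define

$$
\varphi_i=\frac{\Delta_i}{f_\xi(X_i)}\sum_{y\le z\le Y_i}(-1)^{|z|-|y|}
\binom{Y_i}{z}\binom zyF(y)\,g(X_i-\bar o_{y,z}).
$$

**Corollary 2.** *Suppose that $G\in\mathcal G$, C1 and C3 hold, and $f_\xi$ is known. Then $\hat V=n^{-1}\sum_i\varphi_i$ is unbiased for $V$, and $E\varphi_1^2<\infty$. With the model, design, regime and outcome held fixed, $n^{1/2}(\hat V-V)$ converges in law to $N\{0,\operatorname{var}(\varphi_1)\}$.*

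When this variance is positive, the sample variance of the $\varphi_i$ gives a valid Wald interval. Neither $G$ nor $\lambda_0$ has to be estimated.

## 4. Discussion

Estimating latent quantile coefficients and evaluating the treatment rules they suggest are problems of very different difficulty. Under (2.1), the second is nearly parametric when the dose range is well covered, and logarithmic when it is covered by a fixed number of arms.

Three limitations should be kept in mind. First, fixed-dose data cannot verify that (2.1) remains true after a dose change. Theorem 3 compares designs within the model and gives no reason to avoid switching designs when carry-over is a concern. Second, unbounded frailties, including the log-normal, are not covered. Third, our constants grow at least exponentially with the bound $\Gamma$ on the expected count. The results establish rates, and we have not studied finite-sample performance or the computation of Step 3, which is a convex problem for $\mathcal G$ but need not be for $\mathcal B$. The optimal dependence on $\Gamma$ remains open.

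## Appendices

### Appendix A: Proofs of Theorem 1 and the corollaries

For a finite signed measure $\nu$ on $\Theta$, define $p^\pi_{\nu,w}$ and $M_k^\nu$ by the same integrals as before, and put

$$
\|\nu\|_*=\sum_{k\ge0}\frac{3^k}{k!}\|M_k^\nu\|.
$$

*Proof of Theorem 1.* Fix $y$, which fixes the doses. Expanding the exponentials, the integrand of (2.3) equals

$$
\sum_{z\ge y}(-1)^{|z|-|y|}\frac{w^z}{y!\,(z-y)!}\prod_j\gamma(x_j)^{z_j}.
$$

This is the classical expansion of probabilities in factorial moments (Daley and Vere-Jones, 2003, Chapter 5). It converges absolutely and uniformly on $\Theta$. Applying (3.1) and integrating proves (3.2), also for signed measures.

For $\rho\ge1$ we have $\sum_{y\le z}\binom zy\rho^{|y|}=(1+\rho)^{|z|}$. Also $\sum_{|z|=k}w^z/z!=1/k!$. Bounding each moment in (3.2) by its supremum norm therefore gives, for every $\pi$ and $k_0\ge0$,

$$
\sum_{|y|\ge k_0}\rho^{|y|}\,|p^\pi_{\nu,w}(y)|\le\sum_{k\ge k_0}\frac{(1+\rho)^k}{k!}\|M_k^\nu\|. \tag{A.1}
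$$

The choice $\nu=G-G'$, $\rho=1$, $k_0=0$ gives the first term of (3.3).

To change $w$ to $w'$, couple two subjects with the same $\theta$. As long as their counts agree, they receive the same dose. Their next counts can then be coupled to disagree with probability at most $\Gamma|w_j-w_j'|$. Summing over $j$ gives the second term. ∎

*Proof of Corollary 1.* Under a given regime the doses are functions of $Y$. Hence every fitted value is within $\operatorname{Err}(\hat p)$ of the true value. The regret is at most $2\operatorname{Err}(\hat p)+1/n$, and Theorem 2 applies. ∎

*Proof of Corollary 2.* The variable $|\varphi_1|$ is bounded by a constant multiple of $\Delta_13^{m_1}$, and $E(\Delta_19^{m_1})\le e^{8\Gamma}$. This gives finite variance and justifies exchanging sums and expectations. By C1,

$$
E\Big\{\binom Yz\,\Big|\,X=x,\Delta=1\Big\}=\frac{w^z}{z!}M^G_{|z|}(x).
$$

By convexity, $g(\cdot-\bar o_{y,z})$ is supported in $\mathcal X$. Therefore

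$$
E\varphi_1=\sum_yF(y)\sum_{z\ge y}\frac{(-1)^{|z|-|y|}w^z}{y!\,(z-y)!}\int M^G_{|z|}(s+\bar o_{y,z})\,g(s)\,ds.
$$

This equals $V$ by (3.2), applied conditionally on $Z=s$. The central limit theorem completes the proof. ∎

### Appendix B: Proof of Theorem 2

We repeatedly use the following consequences of Stirling's formula, valid for fixed $a>0$:

$$
\lfloor aL\rfloor!=n^{a+o(1)},\qquad L^L=n^{1+o(1)},\qquad C^L=n^{o(1)}. \tag{B.1}
$$

If $m$ is Poisson with mean $\gamma\le\Gamma$, then

$$
E\{(m)_k^2\}=\sum_{r=0}^k\binom kr^2r!\,\gamma^{2k-r}\le v_k^2,\qquad v_k=(2\Gamma)^k\sqrt{k!}. \tag{B.2}
$$

The bound also holds for mixtures of such laws.

**Lemma 1.** *Under C1 and any of C2–C4, $E\|\hat w-w\|_1\le C(J/n)^{1/2}$.*

*Proof of Lemma 1.* Given $N=\sum_i\Delta_im_i>0$, the vector $N\hat w$ is multinomial with probabilities $w$. Its normalized expected error is thus at most $\sum_j(w_j/N)^{1/2}\le(J/N)^{1/2}$. The variable $N$ dominates a binomial variable with $n$ trials and success probability at least $c_0(1-e^{-1/\Gamma})$. Hence $\Pr(N<cn)\le C/n$, and the result follows. ∎

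**Lemma 2.** *Assume C1, and put $\alpha=1$ under C2 and $\alpha=2$ under C3. Uniformly in $(G,w)$, there is an event $\mathcal A$ with $\Pr(\mathcal A^c)\le n^{-1+o(1)}$ and*

$$
E\{S_n(G)1_{\mathcal A}\}\le C(L^{\alpha d}\log L/n)^{1/2}.
$$

*Proof of Lemma 2.* We first control the design, along the lines of Cohen, Davenport and Leviatan (2013). For $\ell\le\ell_*=\lceil\log n\rceil$ and $P\in\mathcal P_\ell$,

$$
\|P\|^2\le\kappa_\ell\int P^2d\xi,\qquad\kappa_\ell=C(\ell+1)^{\alpha d}.
$$

This follows from the Cauchy–Schwarz inequality in the Chebyshev basis under C2, and in the Legendre basis under C3. For the discrete design in C2, we use that $\omega_K$ and $\omega$ agree on polynomials of degree less than $2K$.

Let $\phi$ be the vector of an $L^2(\xi)$-orthonormal basis of $\mathcal P_{\ell_*}$. Then $\phi(x)^\top\phi(x)\le\kappa_{\ell_*}$. The expected squared Frobenius distance of $n^{-1}\sum_i\Delta_i\phi(X_i)\phi(X_i)^\top$ from the identity is therefore at most $\kappa_{\ell_*}^2/n$. Hence the event $\mathcal A_1$ that its smallest eigenvalue is at least $1/2$ fails with probability at most $4\kappa_{\ell_*}^2/n$.

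On $\mathcal A_1$, write $\hat M_k(x)=\sum_ih_{ki}(x)(m_i)_k$, with the sum over completers. The least squares weights satisfy

$$
\sum_ih_{ki}(x)^2=\sup_{0\ne P\in\mathcal P_{\ell_k}}\frac{P(x)^2}{\sum_i\Delta_iP(X_i)^2}\le\frac{2\kappa_{\ell_k}}n.
$$

By the Cauchy–Schwarz inequality, also $|h_{ki}(x)|\le2\kappa_{\ell_k}/n$ and $\sum_i|h_{ki}(x)|\le(2\kappa_{\ell_k})^{1/2}$.

Next we bound the approximation error. For $r\ge1$, the remainder of $e^s$ after degree $\ell$ is at most $r^{-\ell}e^{r|s|}$. Thus $M_k^G$ is within $\Gamma^kr^{-\ell}e^{rkR}$ of $\mathcal P_\ell$. Take $r=L$ when $\ell_k=4kL$, and $r=e^2$ when $\ell_k=\ell_*$. By (B.1), in both cases

$$
\inf_{P\in\mathcal P_{\ell_k}}\|M_k^G-P\|\le C^kn^{-2}.
$$

Now put $D=4L$. Conditionally on $X_i$ and $\Delta_i=1$, we have $\Pr(m_i>D)\le\Gamma^D/D!\le n^{-3}$. Let $\mathcal A$ be the intersection of $\mathcal A_1$ with the event that no completer has more than $D$ events. On $\mathcal A$, the terms of $S_n(G)$ with $k>D$ total at most $\sum_{k>D}(2\Gamma)^k/k!\le n^{-3}$. For $k\le D$, the fit $\hat M_k$ coincides on $\mathcal A$ with

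$$
\tilde M_k(x)=\sum_ih_{ki}(x)Z_{ki},\qquad Z_{ki}=(m_i)_k1(m_i\le D)\le k!\,2^D.
$$

Condition on the $(X_i,\Delta_i)$, with $\mathcal A_1$ in force. By (B.2), truncation changes each mean by at most $v_kn^{-3/2}$. Least squares reproduces polynomials, so the bias of $\tilde M_k$ is at most

$$
\{1+(2\kappa_{\ell_k})^{1/2}\}(C^kn^{-2}+v_kn^{-3/2}).
$$

The centered part of $\tilde M_k$ lies in $\mathcal P_{\ell_k}$. A trigonometric polynomial $f$ of degree $\ell$ satisfies $\|f'\|\le\ell\|f\|$. After substituting cosines, it follows that the norm of the centered part is at most $2^d$ times its maximum modulus on a fixed grid of at most $(C\ell_k)^d$ points.

We use Bernstein's inequality in the following form (van der Vaart and Wellner, 1996, Lemmas 2.2.9–2.2.10). Suppose that each of $N$ sums of independent centered variables has variance at most $v$ and summands bounded by $b$. Then their expected maximum modulus is at most $C[\{v\log(1+N)\}^{1/2}+b\log(1+N)]$. The expected norm of the centered part is therefore at most

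$$
Cv_k\Big\{\frac{\kappa_{\ell_k}\log(2\ell_k)}n\Big\}^{1/2}
+Ck!\,2^D\,\frac{\kappa_{\ell_k}\log(2\ell_k)}n.
$$

Multiply by $2^k/k!$ and sum over $k\le D$. Since $\ell_k\le4kL$ and $\sum_kC^k/\sqrt{k!}<\infty$, the first terms contribute at most $C(L^{\alpha d}\log L/n)^{1/2}$. By (B.1), the second terms and the biases contribute at most $n^{-1+o(1)}$. ∎

*Proof of Theorem 2.* Step 3 and the triangle inequality give

$$
\sum_{k\ge1}\frac{2^k}{k!}\|M_k^{\hat G}-M_k^G\|\le2S_n(G)+1/n.
$$

Since the loss is at most one, (3.3) yields

$$
E\operatorname{Err}(\hat p)\le\Pr(\mathcal A^c)+E\{S_n(G)1_{\mathcal A}\}+1/n+\Gamma E\|\hat w-w\|_1.
$$

Apply Lemmas 1 and 2. The last term is absent when $w$ is known. ∎

### Appendix C: Proof of Theorem 3

A law in $\mathcal B$ lives on a monotone curve, which restricts the perturbations available for a lower bound. We construct a curve that oscillates inside a thin tube, so that measures on the curve imitate measures on the whole tube. The exact integration formula behind this is known from cubature on Lissajous curves (Bos, De Marchi and Vianello, 2017).

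Put $\Omega=40L$ and $\delta=(12d\,\Omega^d)^{-1}$. For $u\in[-1,1]$ and $v\in[-1,1]^d$, define

$$
\Phi(u,v)=\big(\log(2+u),\ \delta(1-u^2)v\big)\in\Theta,\qquad
v(u)=\big(T_\Omega(u),T_{\Omega^2}(u),\dots,T_{\Omega^d}(u)\big).
$$

Let $G_0$ be the image of the uniform law on $[-1,1]$ under $u\mapsto\Phi\{u,v(u)\}$. For a polynomial $h(u,v)$, let $\nu_h$ be the image of $h\{u,v(u)\}\,d\omega(u)$ under the same map. Let $\bar\nu_h$ be the image of $h\,d\omega^{\otimes(d+1)}$ under $\Phi$.

**Lemma 3.** *Let $h$ have degree at most $10L$ in each variable.*

*(a) The measures $\nu_h$ and $\bar\nu_h$ have the same total mass, and $\|\nu_h-\bar\nu_h\|_*\le n^{-4}\|h\|$.*

*(b) If that mass is zero and $|h(u,v)|\le(1-u^2)/2$, then $G_0+\nu_h\in\mathcal B$. Under this law, $u$ has a density with values in $[1/4,3/4]$.*

*Proof of Lemma 3.* If a polynomial $H$ has degree less than $\Omega$ in each variable, then

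$$
\int H\{u,v(u)\}\,d\omega(u)=\int H\,d\omega^{\otimes(d+1)}. \tag{C.1}
$$

It suffices to check $H=T_{k_0}(u)\prod_iT_{k_i}(v_i)$. The left side is the average over $s$ of $\prod_{i=0}^d\cos(k_i\Omega^is)$. This vanishes unless $\sum_i\pm k_i\Omega^i=0$ for some choice of signs. Reducing successively modulo $\Omega$ then forces every $k_i$ to be zero, which proves (C.1). Taking $H=h$ shows that the masses agree.

In the coordinates $(u,v)$,

$$
\gamma(x)^k=(2+u)^k\exp\{k\delta(1-u^2)x^\top v\}. \tag{C.2}
$$

For $k\le10L$, the exponent has modulus at most one. Truncating its exponential series before degree $5L$ changes (C.2) by at most $e3^k/(5L)!$. The product of the truncated expression with $h$ has degree at most $30L<\Omega$ in each variable, so (C.1) applies to it. For $k>10L$, use $\gamma(x)\le4$. Hence

$$
\|\nu_h-\bar\nu_h\|_*\le2\|h\|\Big\{\frac{e^{10}}{(5L)!}+\sum_{k>10L}\frac{12^k}{k!}\Big\}\le n^{-4}\|h\|.
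$$

For (b), the density of $u$ is $1/2$ plus $h\{u,v(u)\}$ times the arcsine density, and so lies in $[1/4,3/4]$. For $N\ge2$, the derivative of $(1-u^2)T_N(u)$ is at most $N+2\le2N$ in modulus. Along the curve we thus have $\|db/du\|_1\le1/6$, while $da/du\in[1/3,1]$. Therefore $d(a+x^\top b)/du\in[1/6,7/6]$. Parametrizing the curve by the quantile level of $u$ gives slopes in $[2/9,14/3]$, which proves (2.2). ∎

We also need an elementary bound on coefficients. Fix an interval $I$ and a point $u_0$. For $D\ge1$,

$$
P(u)=\sum_{r=0}^Dc_r(u-u_0)^r\quad\Longrightarrow\quad\sum_r|c_r|\le C^D\|P\|_{L^2(I)}. \tag{C.3}
$$

To see this, expand $P$ in the orthonormal Legendre polynomials of $I$. Their coefficient sums grow at most geometrically, by the three-term recurrence. Tensor products give the same bound in $d$ variables.

The next lemma perturbs the first moment curve while leaving the others almost unchanged. Put $\ell=\lfloor L/\{5d(d+1)\}\rfloor$.

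**Lemma 4.** *For every $\psi\in\mathcal P_\ell$ with $\|\psi\|\le2^d$, there is a polynomial $h$, of degree at most $10L$ in each variable, such that $|h|\le n^{1/4}(1-u^2)$, the measure $\nu_h$ has mass zero, and*

$$
3\|M_1^{\nu_h}-\psi\|+\sum_{k\ge2}\frac{3^k}{k!}\|M_k^{\nu_h}\|\le n^{-3}. \tag{C.4}
$$

*Proof of Lemma 4.* Put $D=4L$ and $N=d\ell+1\le L$. By the Riesz representation theorem, there are polynomials $P_*,P_0,\dots,P_D$ of degree at most $D$ such that, for $0\le k\le D$,

$$
\int(2+u)^kP_*(u)(1-u^2)^N\,d\omega=1(k=1),\qquad\int u^kP_r(u)\,d\omega=1(k=r).
$$

On $[-1/2,1/2]$ we have $(1-u^2)^N\ge(3/4)^L$. By (C.3), the coefficient functionals being represented therefore have norm at most $C^L$. A second use of (C.3) bounds the supremum norms of all these polynomials by $C^L$.

Write $\psi(x)=\sum_rc_rx^r$ over $r\in\{0,\dots,\ell\}^d$, so that $\sum_r|c_r|\le C^L$. Define

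$$
h(u,v)=P_*(u)\sum_rc_r\,r!\,\delta^{-|r|}(1-u^2)^{N-|r|}\prod_{i=1}^dP_{r_i}(v_i).
$$

Its degree in each variable is at most $6L$. By (B.1),

$$
\frac{|h|}{1-u^2}\le C^L(\ell/\delta)^{d\ell}\le n^{1/5+o(1)}\le n^{1/4}.
$$

For $k\le D$, expand the exponential in (C.2) through total degree $D$ and integrate against $h\,d\omega^{\otimes(d+1)}$. The result is

$$
\psi(kx)\int(2+u)^kP_*(u)(1-u^2)^N\,d\omega=\psi(x)\,1(k=1).
$$

The remainder is at most $e3^k\|h\|/D!$, and it is zero when $k=0$. For $k>D$, we have $\|M_k^{\bar\nu_h}\|\le4^k\|h\|$. Thus $\bar\nu_h$ has mass zero and satisfies (C.4) with right side $n^{-15/4+o(1)}$. Lemma 3(a) transfers these conclusions to $\nu_h$. ∎

**Lemma 5.** *Let $\mathbb P$ and $\mathbb P'$ be the laws of an adaptive trial under $(G,w)$ and $(G',w')$. Suppose that $w$ and $w'$ have positive entries and that both baselines are constant within periods. There are random regimes $\pi^{(1)},\dots,\pi^{(n)}$, whose laws do not depend on $(G',w')$, such that*

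$$
\operatorname{KL}(\mathbb P,\mathbb P')=\sum_{i=1}^nE\operatorname{KL}\big(p^{\pi^{(i)}}_{G,w},\,p^{\pi^{(i)}}_{G',w'}\big).
$$

*Proof of Lemma 5.* Given the counts, event times within periods are uniform under both laws. They can be treated as part of the external randomization. The assignment probabilities cancel from the likelihood ratio. That ratio is therefore the product over subjects of ratios of the integrals (2.3), evaluated at the realized doses and counts.

Under $\mathbb P$, generate each subject from a latent vector and $J$ independent unit-rate Poisson processes. Condition on the external randomization and on these variables for all subjects except $i$. The doses of subject $i$ are then functions of that subject's own past counts, and so form a regime $\pi^{(i)}$. The conditional mean of the $i$th log ratio is the stated divergence. ∎

*Proof of Theorem 3.* We treat the two terms of $r_n$ separately.

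*The term $L^d\log L$.* Fix $w_j=1/J$. Let $x^{(1)},\dots,x^{(q)}$ be the product grid of the zeros of $T_{\ell+1}$, so that $q=(\ell+1)^d$. Let $\psi_1,\dots,\psi_q\in\mathcal P_\ell$ be its Lagrange basis. Discrete orthogonality of the Chebyshev polynomials gives, at $x=(x_1,\dots,x_d)\in\mathcal X$,

$$
\sum_{s=1}^q\psi_s(x)^2=\prod_{i=1}^d\frac{1+2\sum_{r=1}^\ell T_r(x_i)^2}{\ell+1}\le2^d. \tag{C.5}
$$

Let $\nu_s$ be the measure that Lemma 4 associates with $\psi_s$. For a small constant $c_1$, put

$$
\epsilon=c_1(q\log q/n)^{1/2},\qquad G_\sigma=G_0+\epsilon\sum_s\sigma_s\nu_s,\qquad\sigma\in\{-1,1\}^q.
$$

Since $\epsilon qn^{1/4}\to0$, Lemma 3(b) shows that $G_\sigma\in\mathcal B$. Write $p_\sigma^\pi=p^\pi_{G_\sigma,w}$, and let $\sigma^s$ be $\sigma$ with its $s$th sign reversed.

Fix $\pi$. Put $x_j^0=\pi_j(0,\dots,0)$, and let $e_j$ be the $j$th unit vector. By (3.2), (A.1) and (C.4),

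$$
\begin{aligned}
\Big|p^\pi_{\nu_s,w}(0)+\sum_jw_j\psi_s(x_j^0)\Big|&\le n^{-3},\\
\big|p^\pi_{\nu_s,w}(e_j)-w_j\psi_s(x_j^0)\big|&\le w_jn^{-3},\\
\sum_{|y|\ge2}|p^\pi_{\nu_s,w}(y)|&\le n^{-3}.
\end{aligned} \tag{C.6}
$$

For every $\sigma$ we have $p_\sigma^\pi(0)\ge e^{-\Gamma}$ and $p_\sigma^\pi(e_j)\ge w_je^{-\Gamma}/\Gamma$. The density bounds in Lemma 3(b) give $|p_\sigma^\pi-p^\pi_{\sigma^s}|\le2p^\pi_{\sigma^s}$. Bound the Kullback–Leibler divergence by the chi-squared divergence, using the first two facts for $|y|\le1$ and the third for $|y|\ge2$. This yields

$$
\operatorname{KL}(p_\sigma^\pi,p^\pi_{\sigma^s})\le C\epsilon^2\sum_jw_j\psi_s(x_j^0)^2+C\epsilon n^{-3}.
$$

Sum over $s$ and apply (C.5) and Lemma 5. For every adaptive trial and every $\sigma$,

$$
\sum_s\operatorname{KL}(\mathbb P_\sigma,\mathbb P_{\sigma^s})\le Cn\epsilon^2=Cc_1^2\,q\log q. \tag{C.7}
$$

Under the constant dose $x^{(s)}$, (C.6) shows that $G_\sigma$ changes the probability of no event by $-\epsilon\sigma_s+O(\epsilon qn^{-3})$ relative to $G_0$. Any estimator $\hat p$ thus yields signs $\hat\sigma$ that equal $\sigma$ whenever $\operatorname{Err}(\hat p)<\epsilon/2$.

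We finish with a change-of-measure argument of the kind used for bandits (Kaufmann, Cappé and Garivier, 2016). Suppose that $\mathbb P_\sigma(\hat\sigma=\sigma)\ge1/2$ for all $\sigma$. Data processing applied to the event $\{\hat\sigma=\sigma^s\}$ gives

$$
\operatorname{KL}(\mathbb P_{\sigma^s},\mathbb P_\sigma)\ge\tfrac12\log\frac1{\mathbb P_\sigma(\hat\sigma=\sigma^s)}-\log2.
$$

These $q$ events are disjoint. By Jensen's inequality, the sum over $s$ is at least $q(\frac12\log q-\log2)$. Averaging over $\sigma$ and exchanging the labels $\sigma$ and $\sigma^s$ contradicts (C.7) when $c_1$ is small. Hence some $G_\sigma$ has risk at least $\epsilon/4\ge c(L^d\log L/n)^{1/2}$.

*The term $J$.* The first part covers $J=1$, so let $J\ge2$. Take $\beta(\tau)=(\tau,0)$, for which the dose has no effect. Now put $q=\lfloor J/2\rfloor$ and $\epsilon=c_2\min\{1,(J/n)^{1/2}\}$, with $c_2\le1/2$. For $\sigma\in\{-1,1\}^q$, set

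$$
w_{2s-1}=(1+\epsilon\sigma_s)/J,\qquad w_{2s}=(1-\epsilon\sigma_s)/J,
$$

with $w_J=1/J$ if $J$ is odd.

Poisson laws with means $\mu$ and $\mu'$ have divergence at most $(\mu-\mu')^2/\mu'$. Reversing one sign therefore gives a divergence of at most $Cn\epsilon^2/J$ for the whole trial, which is at most $1/2$ for small $c_2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), this bound on neighboring divergences forces any estimator of $\sigma$ to make at least $q/4$ errors on average, for some $\sigma$.

Here $p^\pi(e_j)=w_jE(\gamma e^{-\gamma})$. Fix any $\pi$ and estimate $\sigma_s$ by the sign of $\hat p^\pi(e_{2s-1})-\hat p^\pi(e_{2s})$. Each wrong sign contributes at least $c\epsilon/J$ to the total variation error. The risk is thus at least $c\epsilon$. Combining the two parts proves the theorem. ∎

### Appendix D: Proof of Theorem 4

For the upper bound, we show that functions of the $K$ studied risks can reproduce any power of any other risk to order $K$ near the true curve.

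**Lemma 6.** *Under C4, let $\beta,\tilde\beta\in\mathcal B$ and put*

$$
\varepsilon=\sum_{k\ge1}\frac{2^k}{k!}\max_{s\le K}\big|M_k^{\tilde\beta}(x^{(s)})-M_k^\beta(x^{(s)})\big|.
$$

*For all integers $D\ge K$ and $k\ge1$,*

$$
\|M_k^{\tilde\beta}-M_k^\beta\|\le C^k\big(D^{-K}+C^DD!\,\varepsilon\big).
$$

*Proof of Lemma 6.* Put $\eta_s=a+x^{(s)}b$, define $\tilde\eta_s$ likewise, and let $I=[1/\Gamma,\Gamma]$. By (C.3), every polynomial $P$ of degree at most $D$ with $|P|\le1$ on $I$ satisfies

$$
\Big|\int_0^1\{P(e^{\tilde\eta_s})-P(e^{\eta_s})\}\,d\tau\Big|\le\varepsilon',\qquad\varepsilon'=C^DD!\,\varepsilon. \tag{D.1}
$$

We first show that the two curves are close. For each $r\in I$, there is such a polynomial with $\int_I|P-1_{(-\infty,r]}|\le C/D$. To construct it, make a cosine substitution and convolve the indicator with the Jackson kernel. This kernel is an even trigonometric probability density of degree at most $D$, with first absolute moment $O(1/D)$ (DeVore and Lorentz, 1993, Chapter 7).

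By (2.2), the variables $e^{\eta_s(U)}$ and $e^{\tilde\eta_s(U)}$ have densities bounded by $R\Gamma$. The supremum distance $\varsigma$ between their distribution functions is therefore at most $C/D+\varepsilon'$.

For $\varsigma<\tau<1-\varsigma$, we have $\tilde\eta_s(\tau)=\eta_s(\tau')$ for some $|\tau'-\tau|\le\varsigma$. Both functions are $R$-Lipschitz and bounded by $R$, so $\|\tilde\eta_s-\eta_s\|\le4R\varsigma$ on all of $[0,1]$. Using $s=1,2$ and the boundedness of $\Theta$, we obtain

$$
\sup_\tau|\tilde\beta(\tau)-\beta(\tau)|^K\le C(D^{-K}+\varepsilon'). \tag{D.2}
$$

Now fix $x\in\mathcal X$ and $k\ge1$. Put $\eta(\tau)=a(\tau)+xb(\tau)$ and $f(t)=e^{kt}$. Lagrange interpolation gives weights $l_s$, bounded uniformly in $x$, such that

$$
\sum_{s=1}^Kl_s(x^{(s)})^i=x^i,\qquad0\le i\le K-1.
$$

Define $f_s$ by

$$
f_s^{(K-1)}\{\eta_s(\tau)\}=f^{(K-1)}\{\eta(\tau)\}\quad(0\le\tau\le1),\qquad
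f_s^{(r)}\{\eta_s(0)\}=f^{(r)}\{\eta(0)\}\quad(r\le K-2).
$$

Outside the range of $\eta_s$, extend $f_s^{(K-1)}$ continuously by constants. Since $\eta\circ\eta_s^{-1}$ is $R^2$-Lipschitz, $f_s^{(K-1)}$ is $C^k$-Lipschitz. The derivatives of $f_s$ of orders $0$ through $K-1$ are bounded by $C^k$ on $[-R,R]$.

On $\Theta$, consider

$$
H(a,b)=f(a+xb)-\sum_sl_sf_s(a+x^{(s)}b).
$$

For $0\le i\le r\le K-1$,

$$
\partial_a^{r-i}\partial_b^iH=x^if^{(r)}(a+xb)-\sum_sl_s(x^{(s)})^if_s^{(r)}(a+x^{(s)}b).
$$

The derivatives of order $K-1$ vanish along the curve $\beta$, and those of lower order vanish at $\beta(0)$. Since $\beta$ is Lipschitz, we can integrate along it. Downward induction on $r$ shows that $H$ and all these derivatives vanish along the whole curve. Taylor's theorem on the convex set $\Theta$ then gives

$$
|H\{\tilde\beta(\tau)\}|\le C^k|\tilde\beta(\tau)-\beta(\tau)|^K. \tag{D.3}
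$$

Because $H\{\beta(\tau)\}=0$,

$$
M_k^{\tilde\beta}(x)-M_k^\beta(x)=\int_0^1H(\tilde\beta)\,d\tau+\sum_sl_s\int_0^1\{f_s(\tilde\eta_s)-f_s(\eta_s)\}\,d\tau.
$$

The first term is controlled by (D.2) and (D.3). For the others we use Jackson's theorem: a function on $I$ whose $(K-1)$th derivative is $M$-Lipschitz lies within $CMD^{-K}$ of a polynomial of degree at most $D$, for $D\ge K$ (DeVore and Lorentz, 1993, Chapter 7). Apply this to $f_s\circ\log$ and use (D.1). Each remaining term is then at most $C^k(D^{-K}+\varepsilon')$. ∎

*Proof of Theorem 4.*

*Upper bound.* Except on an event of probability $O(1/n)$, each arm has at least $c_0n/2$ completers. Conditionally on such an allocation, (B.2) gives

$$
ES_n(G)\le Cn^{-1/2}\sum_{k\ge1}2^kv_k/k!\le Cn^{-1/2}.
$$

Apply Lemma 6 to the true and fitted curves, for which $\varepsilon\le2S_n(G)+1/n$. Take $D=\lfloor L/4\rfloor$, so that $C^DD!=n^{1/4+o(1)}$. Theorem 1 and Lemma 1 then give

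$$
E\operatorname{Err}(\hat p)\le C\{L^{-K}+n^{-1/4+o(1)}+(J/n)^{1/2}\}\le CL^{-K}.
$$

*Lower bound.* A directional derivative is annihilated by projection along its own direction. This classical device of tomography (Smith, Solmon and Wagner, 1977) gives a perturbation that is invisible in all $K$ arms. Lemma 3 will move it into $\mathcal B$.

Use Appendix C with $d=1$, so that $\delta=1/(480L)$. In the coordinates $(u,v)$, the vector field $\mathcal V_s=\delta(\partial_b-x^{(s)}\partial_a)$ equals $\zeta_1\partial_u+\zeta_2\partial_v$, where

$$
\zeta_1=-\delta x^{(s)}(2+u),\qquad\zeta_2=\frac{1-2\delta x^{(s)}u(2+u)v}{1-u^2}.
$$

It satisfies $\mathcal V_s\gamma(x)^k=\delta k(x-x^{(s)})\gamma(x)^k$. Its formal adjoint in $L^2(\omega^{\otimes2})$ is

$$
\mathcal V_s^*g=-\Big(\partial_u+\frac u{1-u^2}\Big)(\zeta_1g)-\Big(\partial_v+\frac v{1-v^2}\Big)(\zeta_2g).
$$

Put $W=(1-u^2)(1-v^2)$. If a polynomial $g$ is divisible by $W^i$ with $i\ge1$, then $\mathcal V_s^*g$ is a polynomial divisible by $W^{i-1}$. For such $g$, integration by parts produces no boundary terms. Define

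$$
h=c_3\,\mathcal V_1^*\cdots\mathcal V_K^*\,W^{K+1}.
$$

The polynomial $h/(c_3W)$ has degree and coefficients bounded in terms of $K$, uniformly for $\delta\le1$. We can therefore fix $c_3>0$ so that $|h|\le(1-u^2)/2$. Integrating by parts $K$ times gives

$$
M_k^{\bar\nu_h}(x)=c_3(\delta k)^K\prod_{s=1}^K(x-x^{(s)})\int\gamma(x)^kW^{K+1}\,d\omega^{\otimes2}. \tag{D.4}
$$

In particular, $\bar\nu_h$ has mass zero. By Lemma 3(b), both $G_0$ and $G_1=G_0+\nu_h$ belong to $\mathcal B$.

All the moments in (D.4) vanish at the $K$ arms. By (3.2), (A.1) and Lemma 3(a), the count laws under $G_0$ and $G_1$ are within $n^{-4}$ in total variation in each arm. Use the same baseline and censoring law under both hypotheses. Given the doses and counts, event times and censoring then carry no further information. The laws of the whole study are thus within $n^{-3}$.

Now let $\pi$ be the crossover regime in the theorem, with $w_1=1/2$. Put $F(y)=y_1(y_2+\dots+y_J)$ and $x_*=(x^{(1)}+x^{(2)})/2$, which is not an arm. By (3.1), (D.4) and Lemma 3(a),

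$$
\Big|\sum_yF(y)\,p^\pi_{\nu_h,w}(y)\Big|=\tfrac14|M_2^{\nu_h}(x_*)|\ge c\delta^K.
$$

On the other hand, $F(y)^2\le C2^{|y|}$. Hence (A.1) with $\rho=2$, together with (D.4) and Lemma 3(a), gives

$$
\sum_yF(y)^2\,|p^\pi_{\nu_h,w}(y)|\le C\|\nu_h\|_*\le C\delta^K.
$$

The Cauchy–Schwarz inequality now yields $\operatorname{TV}(p^\pi_{G_0,w},p^\pi_{G_1,w})\ge c\delta^K$. For any estimator, the losses under $G_0$ and $G_1$ sum to at least this distance. Since the data laws are within $n^{-3}$, the two risks sum to at least $c\delta^K(1-n^{-3})$. This proves the lower bound.

*Non-identification in $\mathcal G$.* Repeat the construction of $\Phi$ and $h$ with $\delta=1/12$. The images of $\omega^{\otimes2}$ and $(1+h)\,\omega^{\otimes2}$ under $\Phi$ belong to $\mathcal G$. By (D.4), they give identical laws in every arm but different means of $F(Y)$ under the crossover regime. ∎
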